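\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathsf M}
\newcommand{\Load}{\operatorname{load}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{The Worst-Case Expected Maximum Load of Clifford Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let \(\rho\) be a state of \(n\) qubits, and let \(C\) be a uniformly random
Clifford unitary. For \(y\in\F_2^n\), put
\(\Load_C(y):=2^n\langle y|C\rho C^\dagger|y\rangle\), and let \(\M(\rho,C)\)
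be the largest load. This is a quantum counterpart of the maximum load of
binary linear hashing. Moments of random stabilizer states give
\(\E[\M(\rho,C)]\le 2^{O(\sqrt n)}\), and a union bound over outcomes cannot do
better. We prove
\[
 \max_\rho\ \E[\M(\rho,C)]=n\ln2+O(n^{3/4}).
\]
The leading term, including its constant, is that of a Haar-random unitary
acting on a pure state.

As an application, we consider the one-way task used by Kretschmer et al.\ to
separate quantum from classical information. With Clifford measurements, its
classical cost at any fixed score \(\varepsilon>0\) is
\((1+o(1))\varepsilon2^n/(n\ln^22)\) bits. Their lower bound was
\(2^{n-O(\sqrt n)}\).

We also prove two-sided bounds for the outcome probabilities of a subsystem
and for the eigenvalues of its reduced state. Finally, we treat polynomial
phases over any finite field \(\F_q\). For a random polynomial of degree at most
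\(d\), the largest weighted character sum over all choices of lower-order terms
has expectation at most \(\sqrt{8(q-1)D}\) times the \(\ell_2\) norm of the
weights, where \(D\) is the dimension of the space of lower-order terms.
\end{abstract}
\newpage
\tableofcontents

\section{Introduction}

A random unitary followed by a measurement spreads a quantum state over the
possible outcomes, much as a hash function spreads keys over bins. In this
comparison Haar-random unitaries play the part of fully random functions, and
Clifford unitaries play the part of linear maps. Cliffords have short
descriptions and small circuits, but they reproduce only the first three moments
of the Haar measure. We ask how heavy their heaviest outcome can be.

Let \(N:=2^n\). The \emph{Clifford group} consists of the \(n\)-qubit unitaries
that normalize the Pauli group, taken up to a global phase. For a density matrix
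\(\rho\) and a unitary \(C\), define
\[
 \Load_C(y):=N\langle y|C\rho C^\dagger|y\rangle,
 \qquad
 \M(\rho,C):=\max_{y\in\F_2^n}\Load_C(y).
\]
We call the outcomes \(y\) \emph{bins}. The average load is \(1\), and
\(n-\log\M(\rho,C)\) is the min-entropy of the outcome. Unless stated otherwise,
\(C\) is a uniformly random Clifford and \(\rho\) is fixed before \(C\) is
drawn. We write \(\log\) for the binary logarithm, \(x_+:=\max\{x,0\}\), and
\(K\) for an absolute constant that may change from line to line.

For a Haar-random unitary and a pure state, the vector of outcome probabilities
is uniform on the simplex. The expected maximum load is then the harmonic number
\begin{equation}\label{eq:haar}
 H_N=1+\frac12+\dots+\frac1N=n\ln2+O(1).
\end{equation}

\subsection{The expected max-load of linear maps and of Cliffords}

Consider first \(N\) keys sent to \(N\) bins by a random binary linear map.
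The work of Mehlhorn and Vishkin~\cite{MV84} implies that the expected maximum
load is \(2^{O(\sqrt{\log N})}\). Alon, Dietzfelbinger, Miltersen, Petrank and
Tardos~\cite{ADMPT99} reduced this to \(O(\log N\log\log N)\). Jaber, Kumar and
Zuckerman~\cite{JKZ25} reached the optimal order with an exponential potential.
Bshouty~\cite{Bsh26} tuned the base of that potential and obtained the leading
constant and second-order term of fully random hashing. He also showed that a
single bucket can have load about \(2^a\) with probability about \(2^{-a^2}\).
This explains why a union bound stops at \(2^{\Theta(\sqrt{\log N})}\).

The Clifford problem has the same obstruction. The moment formula of Gross,
Nezami and Walter~\cite{GNW21} gives
\(\E[\Load_C(y)^t]\le 2^{O(t^2)}\). Summing over \(y\) and taking
\(t\approx\sqrt n\) yields
\[
 \E[\M(\rho,C)]\le 2^{O(\sqrt n)}.
\]
This estimate is used by Kretschmer et al.~\cite{K25}, and it is the best one
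for arbitrary states that we know of. Remark~\ref{rem:fixed} shows that a union
bound cannot improve it.

\subsection{Our result and comparison with Haar-random unitaries}

Our main result, Theorem~\ref{thm:main}, states that
\[
 H_N\le\max_\rho\ \E[\M(\rho,C)]\le n\ln2+O(n^{3/4}).
\]
So on the worst input a random Clifford has the same expected maximum load as a
Haar-random unitary, up to a factor \(1+O(n^{-1/4})\).

The upper bound comes from a tail estimate. For every pure state and every
\(R>1\),
\[
 \Pr[\M(\rho,C)\ge R\ln(4N)]
 \le\frac{K}{(R-1)^2}\min\left\{\frac R{\sqrt n},\,n\right\}.
\]
For fixed \(R>1\), the right-hand side tends to zero. We also show that the
load of a uniformly chosen bin has an exponential tail, with a scale that
depends on \(C\) and has bounded expectation.

\subsection{A sharp communication bound}

In the task of~\cite{K25}, Alice knows a random state and Bob knows a random
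Clifford. Bob must name a bin of expected load at least \(1+\varepsilon\).
Sending the \(n\) qubits achieves \(\varepsilon=1-o(1)\). For fixed
\(\varepsilon>0\), Kretschmer et al.\ proved that a classical message needs
\(2^{n-O(\sqrt n)}\) bits. Theorem~\ref{thm:comm} shows that the answer is
\[
 (1+o(1))\frac{\varepsilon\,2^n}{n\ln^22}.
\]
The reduction to the maximum load and the matching protocol follow~\cite{K25}.
The new input is Theorem~\ref{thm:main}.

\subsection{Two-sided bounds for subsystems}

Suppose that only \(\ell\) qubits are measured. We show that, for every state,
the largest relative error of an outcome probability from \(2^{-\ell}\) has
expectation
\[
 O\left(\sqrt{\ell\,2^{\ell-n}}+\ell\,2^{\ell-n}\right).
\]
If these qubits are kept unmeasured, the largest relative error of an
eigenvalue of their reduced state from \(2^{-\ell}\) has expectation
\[
 O\left(\sqrt{\ell\,2^{2\ell-n}\tr\rho^2}+\ell\,2^{2\ell-n}\|\rho\|\right),
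\]
where \(\|\cdot\|\) is the operator norm. These are quantum counterparts of the
two-sided hashing theorems of Dhar and Dvir~\cite{DD24} and Lund~\cite{Lund26}.

\subsection{Other fields and higher degrees}

Our proof studies a character sum with a random quadratic phase, maximized over
its linear terms. Theorem~\ref{thm:fields} gives a version for every degree and
every finite field, with a weaker constant. For qudits of odd prime dimension
\(q\), it implies \(\E\sqrt{\M}=O(\sqrt{qn})\) for pure states.

With equal weights, it bounds the expected correlation between a random
polynomial of degree at most \(d\) and the class of lower-degree polynomials by
\(\sqrt{8(q-1)D/q^n}\), where \(D\) is the dimension of that class. For
comparison, the bias estimates of Ben-Eliezer, Hod and Lovett~\cite{BHL12}, and
their extension to odd prime fields~\cite{BOY20}, give \(2^{-\Omega(n/d)}\) over
a fixed prime field, with a much smaller failure probability. Deligne's
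bound~\cite{Del74} is \((d-1)^nq^{-n/2}\) for a smooth leading form of degree
prime to \(q\). It is trivial when \(q\le(d-1)^2\).

\subsection{The method and its sources}

We use an exponential potential as in~\cite{JKZ25}, and we adapt its parameter
to the target load as in~\cite{Bsh26}. Two changes are needed. First, the
potential is applied to amplitudes, and we reveal a quadratic phase on larger
and larger subspaces. Second, we average the logarithm of the potential over
all subspaces of a given dimension. The different ways to enlarge a subspace by
one vector are pairwise independent, and this gives the concentration needed for
the sharp constant. Comparing several enlargements of one subspace is an idea
from the capacity proofs for Reed--Muller codes of Reeves and
Pfister~\cite{RP24} and Abbe and Sandon~\cite{AS23}.

\subsection{Organization}

Section~\ref{sec:potential} defines the potential and proves its tail bound.
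Section~\ref{sec:max} deduces the maximum-load results, and
Section~\ref{sec:comm} treats the communication problem.
Appendices~\ref{app:measured} and~\ref{app:operator} prove the two-sided bounds.
Appendix~\ref{app:fields} handles other fields and higher degrees.

\section{A potential for random quadratic phases}\label{sec:potential}

We first write the output amplitudes as character sums. We then attach a
potential to every affine subspace and show that these potentials multiply in
conditional expectation. Averaging over subspaces turns this identity into a
tail bound.

\subsection{From Cliffords to quadratic phases}

Pauli operators modulo phases form the symplectic space \(\F_2^{2n}\), and the
Clifford group acts on it as the full symplectic group. In particular, for a
Pauli \(P\ne I\),
\begin{equation}\label{eq:pauli}
 \Pr[CPC^\dagger\text{ is diagonal}]=\frac{N-1}{N^2-1}=\frac1{N+1}.
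\end{equation}
Expanding a pure state \(\psi_0\) in the Pauli basis gives the standard
consequence
\begin{equation}\label{eq:fourth}
 \E\|C\psi_0\|_4^4=\frac1N\left(1+\frac{N-1}{N+1}\right)=\frac2{N+1}.
\end{equation}

Let \(\mathcal Q_n\) be the additive group of functions
\(Q:\F_2^n\to\mathbb Z_4\) of the form
\[
 Q(x)=a_0+\sum_j a_jx_j+2\sum_{j<k}b_{jk}x_jx_k,
 \qquad a_j\in\mathbb Z_4,\quad b_{jk}\in\{0,1\},
\]
where the \(x_j\) are read as integers \(0\) or \(1\). Since
\(x_j\oplus x_k=x_j+x_k-2x_jx_k\) and \(1\oplus x_j=1-x_j\), every invertible
affine substitution acts as an automorphism of \(\mathcal Q_n\).

Each \(Q\) determines a symmetric bilinear form \(B\) on \(\F_2^n\) through
\[
 Q(x+u+v)-Q(x+u)-Q(x+v)+Q(x)=2B(u,v).
\]
Its matrix has diagonal entries \(a_j\bmod2\) and off-diagonal entries
\(b_{jk}\). The map \(Q\mapsto B\) is onto the symmetric forms, and its kernel is
\[
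 \mathcal A_n:=\{x\mapsto a+2(y\cdot x):a\in\mathbb Z_4,\ y\in\F_2^n\}.
\]
From now on \(Q\) is uniform in \(\mathcal Q_n\). We write \(B_U\) for the
restriction of \(B\) to \(U\times U\).

The diagonal unitary \(D_Q\) with entries \(i^{Q(x)}\) is a Clifford, since up
to a global phase it is a product of phase gates and controlled-\(Z\) gates.
Let \(\mathsf H\) be the Hadamard gate, and let \(C'\) be a uniform Clifford
independent of \(Q\). Then \(C:=\mathsf H^{\otimes n}D_QC'\) is uniform. For a
pure input \(\psi_0\), put \(\psi:=C'\psi_0\). Then
\begin{equation}\label{eq:amplitude}
 \Load_C(y)=|A(y)|^2,
 \qquad
 A(y):=\sum_{x\in\F_2^n}\psi_x\,i^{Q(x)}(-1)^{y\cdot x}.
\end{equation}

\begin{lemma}[Two forms of pairwise independence]\label{lem:indep}
Let \(U\le\F_2^n\) be a subspace, and condition on \(B_U\).
\begin{enumerate}
\item[(a)] The restrictions of \(Q\) to two distinct cosets of \(U\) are
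independent.
\item[(b)] If \(U_1\ne U_2\) are subspaces that contain \(U\) with index \(2\),
then \(B_{U_1}\) and \(B_{U_2}\) are independent.
\end{enumerate}
\end{lemma}

\begin{proof}
Let \(r=\dim U\). After an affine substitution, the two cosets in (a) are
\(\{(x,t,0):x\in\F_2^r\}\) for \(t=0\) and \(t=1\). On their union,
\[
 Q(x,t,0)=Q_0(x)+tG(x),
\]
where \(Q_0\in\mathcal Q_r\) and \(G\in\mathcal A_r\) are independent and
uniform. Fixing \(B_U\) is the same as fixing the coset \(Q_0+\mathcal A_r\).
The restrictions \(Q_0\) and \(Q_0+G\) are then independent uniform elements of
this coset.

For (b), write \(U_s=U+\langle w_s\rangle\) for \(s=1,2\). The vectors
\(w_1,w_2\) are linearly independent modulo \(U\). Take a basis of \(\F_2^n\)
that contains both of them and a basis of \(U\). In this basis \(B\) is a
uniform symmetric matrix. Beyond \(B_U\), the form \(B_{U_s}\) uses only the
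entry \(B(w_s,w_s)\) and the entries pairing \(w_s\) with the basis of \(U\).
These two sets of entries are disjoint.
\end{proof}

\subsection{Potential evolution}

Fix a unit vector \(\psi\in\mathbb C^N\) and a parameter \(\theta>0\). For a
coset \(Z\) of a subspace \(U\), define
\[
 A_Z:=\sum_{x\in Z}\psi_x\,i^{Q(x)},
 \qquad
 \Phi_Z:=\E\left[e^{\theta\re A_Z}\,\middle|\,B_U\right],
 \qquad
 \Lambda_Z:=\frac{\theta^2}4\sum_{x\in Z}|\psi_x|^2.
\]
When \(Z=\F_2^n\) we drop the subscript of \(\Phi\) and \(\Lambda\). Given
\(B\), the function \(Q\) is uniform in a coset of \(\mathcal A_n\). Hence
\begin{equation}\label{eq:top}
 \Phi=\frac1{4N}\sum_{a\in\mathbb Z_4}\sum_{y\in\F_2^n}
 e^{\theta\re(i^aA(y))},
 \qquad
 \Lambda=\frac{\theta^2}4.
\end{equation}

\begin{lemma}[Potential evolution]\label{lem:evolution}
If \(Z_0,Z_1\) are distinct cosets of \(U\), then
\begin{equation}\label{eq:product}
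 \E[\Phi_{Z_0\cup Z_1}\mid B_U]=\Phi_{Z_0}\Phi_{Z_1}.
\end{equation}
Every singleton satisfies \(\ln\Phi_{\{x\}}\le\Lambda_{\{x\}}\), and every
affine subspace \(Z\) satisfies
\begin{equation}\label{eq:small}
 \E(\ln\Phi_Z-\Lambda_Z)_+\le\frac{\Lambda_Z^2}2.
\end{equation}
\end{lemma}

\begin{proof}
We have \(A_{Z_0\cup Z_1}=A_{Z_0}+A_{Z_1}\). Thus \eqref{eq:product} follows
from the tower property and Lemma~\ref{lem:indep}(a).

For a singleton, comparison of power series gives
\[
 \Phi_{\{x\}}
 =\frac{\cosh(\theta\re\psi_x)+\cosh(\theta\im\psi_x)}2
 \le\frac{1+\cosh(\theta|\psi_x|)}2
 =\cosh^2\frac{\theta|\psi_x|}2
 \le e^{\Lambda_{\{x\}}}.
\]
By \eqref{eq:product} and Jensen's inequality,
\(\E\ln\Phi_{Z_0\cup Z_1}\le\E\ln\Phi_{Z_0}+\E\ln\Phi_{Z_1}\). Induction on the
dimension gives \(\E\ln\Phi_Z\le\Lambda_Z\).

Given \(B_U\), the law of \(Q\) is invariant under adding elements of
\(\mathcal A_n\). Orthogonality of characters therefore gives
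\(\E[|A_Z|^2\mid B_U]=\sum_{x\in Z}|\psi_x|^2\). Moreover, the conditional law
of \(A_Z\) is invariant under multiplication by \(i\). It follows that
\[
 \Phi_Z=\E[\cosh(\theta\re A_Z)\mid B_U]\ge1+\Lambda_Z.
\]
So \(\ln\Phi_Z-\Lambda_Z\) has nonpositive mean and is never below
\(-\Lambda_Z^2/2\). The expectation of its positive part is at most that of its
negative part, which proves \eqref{eq:small}.
\end{proof}

\subsection{Averaging over subspaces}

Estimate \eqref{eq:small} is strong when \(\Lambda_Z\) is small, but we will
need \(\Lambda\) of order \(n\). We therefore apply it to the cosets of a
subspace and bound the loss incurred in merging them. Define
\[
 F(U):=\sum_{Z\in\F_2^n/U}\ln\Phi_Z.
\]
For \(0\le j\le n\), let \(F_j\) be the average of \(F(U)\) over all subspaces
\(U\) of codimension \(j\), all evaluated at the same \(Q\). Put \(F_j:=F_n\)
for \(j>n\). Then \(F_0=\ln\Phi\) and \(F_n\le\Lambda\).

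\begin{lemma}[Loss in one step]\label{lem:step}
For every \(j\ge1\),
\[
 \E(F_{j-1}-F_j)_+^2\le2^j.
\]
\end{lemma}

\begin{proof}
We may assume \(j\le n\). Fix \(U\) of codimension \(j\) and condition on
\(B_U\). Let \(U_1,\dots,U_m\), with \(m=2^j-1\), be the subspaces that contain
\(U\) with index \(2\). Set
\[
 W_s:=2^{1-j}\bigl(F(U_s)-F(U)\bigr).
\]
These variables are pairwise independent by Lemma~\ref{lem:indep}(b). Each
\(W_s\) is the average of
\(\ln\bigl(\Phi_{Z_0\cup Z_1}/(\Phi_{Z_0}\Phi_{Z_1})\bigr)\) over the
\(2^{j-1}\) cosets \(Z_0\cup Z_1\) of \(U_s\). By convexity and
\eqref{eq:product}, \(\E e^{W_s}\le1\).

Let \(\varphi(w):=w\) for \(w\ge0\), and \(\varphi(w):=e^w-1\) for \(w<0\). Then
\[
 w\le\varphi(w)\le e^w-1,
 \qquad
 \varphi(w)^2\le1+e^w.
\]
Hence \(\varphi(W_s)\) has mean at most \(0\) and variance at most \(2\). By
pairwise independence,
\[
 \E\left(\frac1m\sum_sW_s\right)_+^2
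 \le\operatorname{Var}\left(\frac1m\sum_s\varphi(W_s)\right)
 \le\frac2m\le2^{2-j}.
\]
Multiplying by \(2^{2j-2}\) and removing the conditioning gives
\[
 \E\left(\frac1m\sum_sF(U_s)-F(U)\right)_+^2\le2^j.
\]
The average over \(U\) of the expression in parentheses is \(F_{j-1}-F_j\). The
lemma follows because \(x\mapsto x_+^2\) is convex.
\end{proof}

\begin{proposition}[Potential tail]\label{prop:tail}
Let \(\psi\) be a random unit vector, independent of \(Q\), with
\(\E\|\psi\|_4^4\le2/N\). For all \(\theta,t>0\),
\[
 \Pr[\ln\Phi\ge\Lambda+t]
 \le\min\left\{\frac{36\Lambda}{t^{3/2}},\ \frac{\Lambda^2}{2t}\right\}.
\]
\end{proposition}

\begin{proof}
The preceding lemmas hold for each value of \(\psi\). The second bound is
Markov's inequality applied to \eqref{eq:small} with \(Z=\F_2^n\).

For the first, let \(0\le k\le n\). Two distinct points lie in the same coset of
a uniform subspace \(U\) of codimension \(k\) with probability at most
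\(2^{-k}\). Therefore
\[
 \E_U\sum_{Z\in\F_2^n/U}\Lambda_Z^2
 \le\Lambda^2\left(\|\psi\|_4^4+2^{-k}\right).
\]
Since \(\sum_Z\Lambda_Z=\Lambda\), estimate \eqref{eq:small} and the hypothesis
on \(\psi\) give
\[
 \E(F_k-\Lambda)_+\le\frac32\Lambda^22^{-k}.
\]
This also holds for \(k>n\), where the left side is zero. By
Lemma~\ref{lem:step} and Minkowski's inequality,
\[
 \E(F_0-F_k)_+^2\le\Bigl(\sum_{j=1}^k2^{j/2}\Bigr)^2\le12\cdot2^k.
\]
If \(F_0\ge\Lambda+t\), then one of \(F_0-F_k\) and \(F_k-\Lambda\) is at least
\(t/2\). Thus, for every integer \(k\ge0\),
\[
 \Pr[\ln\Phi\ge\Lambda+t]\le\frac{48\cdot2^k}{t^2}+\frac{3\Lambda^2}{2^kt}.
\]
If \(\Lambda\sqrt t\ge4\), choose \(k\) with
\(\Lambda\sqrt t/8<2^k\le\Lambda\sqrt t/4\). The right side is then at most
\((12+24)\Lambda t^{-3/2}\). If \(\Lambda\sqrt t<4\), the second bound is
already below \(2\Lambda t^{-3/2}\).
\end{proof}

\section{The expected maximum-load bound}\label{sec:max}

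We now choose \(\theta\) according to the load that we wish to detect. This
gives a tail bound for the maximum load, which we integrate. Using all dyadic
values of \(\theta\) at once then controls the whole distribution of loads.

\subsection{The tail bound}

The potential sees only real parts of amplitudes. To recover their moduli, we
apply Proposition~\ref{prop:tail} to several rotations of \(\psi\).

\begin{theorem}[Maximum-load tail]\label{thm:tail}
For every \(n\ge1\), every pure \(n\)-qubit state \(\rho\), and every \(R>1\),
\[
 \Pr[\M(\rho,C)\ge R\ln(4N)]
 \le\frac{K}{(R-1)^2}\min\left\{\frac R{\sqrt n},\,n\right\}.
\]
\end{theorem}

\begin{proof}
Use the representation \eqref{eq:amplitude}. Put
\[
 L:=\ln(4N),\qquad r:=\frac{R+1}2,\qquad
 J:=\left\lceil\pi\sqrt{\frac{2R}{R-1}}\right\rceil\le6\sqrt{\frac R{R-1}}.
\]
Then \(J\ge5\) and \(\cos^2(\pi/J)\ge1-\pi^2/J^2\ge r/R\). So if
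\(|A(y)|^2\ge RL\), some \(J\)-th root of unity \(\omega\) satisfies
\(\re(\omega A(y))\ge\sqrt{rL}\).

Take \(\theta:=2\sqrt{L/r}\), so that \(\Lambda=L/r\). Let \(\Phi^\omega\) be
the potential of the vector \(\omega\psi\). Keeping one term in \eqref{eq:top},
we see that \(\M(\rho,C)\ge RL\) implies, for some \(\omega\),
\[
 \ln\Phi^\omega\ge\theta\sqrt{rL}-L=L=\Lambda+\frac{(r-1)L}r.
\]
By \eqref{eq:fourth}, Proposition~\ref{prop:tail} applies to each
\(\omega\psi\). Hence
\[
 \Pr[\M(\rho,C)\ge RL]
 \le J\min\left\{\frac{36\sqrt r}{(r-1)^{3/2}\sqrt L},\
 \frac{L}{2r(r-1)}\right\}.
\]
The theorem follows from \(r-1=(R-1)/2\), \(R/2\le r\le R\), and
\(L=(n+2)\ln2\).
\end{proof}

\subsection{The expectation bound}

\begin{theorem}[Worst-case expected maximum load]\label{thm:main}
Let \(\mu_n:=\max_\rho\E[\M(\rho,C)]\), where \(\rho\) ranges over all
\(n\)-qubit density matrices and \(C\) is a uniformly random Clifford. For every
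\(n\ge1\),
\[
 n\ln2\le H_N\le\mu_n\le n\ln2+Kn^{3/4}.
\]
\end{theorem}

\begin{proof}
If the input is a Haar-random pure state, so is its image under any fixed
\(C\). By \eqref{eq:haar}, the average of \(\E[\M(\rho,C)]\) over such inputs is
\(H_N\). This gives the lower bound.

The function \(\M(\rho,C)\) is convex in \(\rho\), so it suffices to prove the
upper bound for pure states. Let \(L=\ln(4N)\) and \(\delta=n^{-1/4}\). By
Theorem~\ref{thm:tail},
\begin{align*}
 \frac{\E[\M(\rho,C)]}L
 &\le1+\delta+\int_{1+\delta}^\infty\Pr[\M(\rho,C)\ge RL]\,dR\\
 &\le1+\delta
 +\int_{1+\delta}^2\frac{2K\,dR}{(R-1)^2\sqrt n}
 +\int_2^{2n^{3/2}}\frac{4K\,dR}{R\sqrt n}
 +\int_{2n^{3/2}}^\infty\frac{4Kn\,dR}{R^2}\\
 &\le1+\delta+\frac{2K}{\delta\sqrt n}+\frac{6K\ln n}{\sqrt n}
 +\frac{2K}{\sqrt n}.
\end{align*}
This is \(1+O(n^{-1/4})\), and \(L=n\ln2+O(1)\).
\end{proof}

\subsection{An exponential tail across the bins}

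Let \(\sigma(\rho,C)\) be the Orlicz norm of the load function:
\[
 \sigma(\rho,C):=\inf\left\{s>0:\E_y\,e^{\Load_C(y)/s}\le2\right\},
\]
where \(y\) is a uniform bin. For every \(T\), the fraction of bins with load at
least \(T\) is at most \(2e^{-T/\sigma}\).

\begin{theorem}[Exponential tail across the bins]\label{thm:orlicz}
Every \(n\)-qubit state \(\rho\) satisfies \(\E[\sigma(\rho,C)]\le K\).
\end{theorem}

\begin{proof}
A norm is convex, so we may assume that \(\rho\) is pure. Write
\(\Phi(\theta)\) for the expression in \eqref{eq:top}, and let \(R\ge1\). By
Proposition~\ref{prop:tail}, the probability that
\(\ln\Phi(2^{j+1})\ge(1+R)4^j\) for some \(j\in\mathbb Z\) is at most
\[
 \sum_{j\in\mathbb Z}\min\left\{\frac{36}{2^jR^{3/2}},\ \frac{4^j}{2R}\right\}
 \le KR^{-4/3}.
\]
Here we split the sum at \(2^j=R^{-1/6}\).

Suppose that this event does not occur. The function \(\Phi\) is even and
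increases with \(|\theta|\). Thus \(\Phi(\theta)\le e^{2R\theta^2}\) for all
real \(\theta\). Let \(g\) be a standard real Gaussian, and put \(s=1/(16R)\).
Convexity and the identity \(e^{sx^2}=\E_g e^{\sqrt{2s}\,gx}\) give
\[
 \E_y\,e^{s|A(y)|^2/2}
 \le\E_y\,\frac{e^{s(\re A(y))^2}+e^{s(\im A(y))^2}}2
 =\E_g\,\Phi(\sqrt{2s}\,g)
 \le\E_g\,e^{g^2/4}=\sqrt2.
\]
Therefore \(\Pr[\sigma>32R]\le KR^{-4/3}\), and this tail is integrable.
\end{proof}

\subsection{Comparison with the fixed-bin tail}

\begin{remark}[The limit of the union bound]\label{rem:fixed}
Take the input \(|0^n\rangle\). The output is a uniform stabilizer state, whose
outcome distribution is uniform on an affine subspace. By the standard count of
stabilizer states, this subspace has codimension \(a\) with probability
\(\Theta(2^{-a(a+1)/2})\). Hence, for a fixed bin \(y\) and \(0\le a\le n\),
\[
 \Pr[\Load_C(y)=2^a]=\Theta\left(2^{-a(a+3)/2}\right).
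\]
The sum of these probabilities over \(y\) exceeds \(1\) until
\(a=\sqrt{2n}-O(1)\). In this example many bins become heavy together, for a few
choices of \(C\). Taking the logarithm of the potential before averaging over
\(C\) keeps those choices from dominating.
\end{remark}

\section{The classical cost of finding a heavy bin}\label{sec:comm}

Alice receives a Haar-random unit vector \(\psi\in\mathbb C^N\), and Bob
receives an independent uniform Clifford \(C\). They may share randomness. Alice
sends an \(m\)-bit string, and Bob outputs \(y\in\F_2^n\). The \emph{score} of
the protocol is the linear cross-entropy
\[
 \E\left[N|\langle y|C|\psi\rangle|^2\right]-1.
\]
We follow the approach of~\cite{K25} and include the argument in order to track
the constant.

\begin{theorem}[One-way classical cost]\label{thm:comm}
Fix \(\varepsilon>0\). As \(n\to\infty\), the least \(m\) for which some
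protocol has score at least \(\varepsilon\) is
\[
 (1+o(1))\frac{\varepsilon\,2^n}{n\ln^22}.
\]
\end{theorem}

\begin{proof}
For the lower bound, fix the randomness so that the score does not decrease.
Let \(y(s,C)\) be Bob's answer to the message \(s\), and define
\[
 Y_s:=N\,\E_C\left[C^\dagger|y(s,C)\rangle\langle y(s,C)|C\right]-I.
\]
The score is at most \(\E_\psi\max_s\langle\psi|Y_s|\psi\rangle\). Each \(Y_s\)
is traceless, and its eigenvalues are at most \(\mu_n\). By \eqref{eq:pauli},
\(|\tr(PY_s)|\le1\) for every Pauli \(P\). Thus
\(\tr Y_s^2=N^{-1}\sum_P|\tr(PY_s)|^2\le N\).

Let \(g\) be a standard complex Gaussian vector in \(\mathbb C^N\). Put
\(\eta=n^{-1/2}\) and \(\theta=(1-\eta)/\mu_n\). Since
\(-\ln(1-u)\le u+u^2/(2\eta)\) for \(u\le1-\eta\),
\[
 \E\,e^{\theta g^\dagger Y_sg}=\det(I-\theta Y_s)^{-1}
 \le e^{\theta^2N/(2\eta)}.
\]
The direction of \(g\) is Haar-random and independent of its length, and
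\(\E\|g\|_2^2=N\). By Jensen's inequality,
\[
 N\varepsilon\le\E\max_sg^\dagger Y_sg
 \le\frac1\theta\ln\sum_s\E\,e^{\theta g^\dagger Y_sg}
 \le\frac{m\mu_n\ln2}{1-\eta}+\frac{N}{2\eta\mu_n}.
\]
By Theorem~\ref{thm:main}, \(\mu_n=(1+o(1))n\ln2\). The last term is therefore
\(o(N)\), and the lower bound follows.

For the upper bound, the players share \(2^m\) independent Haar-random vectors.
Alice names the vector \(\phi\) among them that maximizes
\(f=|\langle\phi|\psi\rangle|^2\). Bob outputs the heaviest bin of \(C\phi\).
The variable \((1-f)^{N-1}\) is the minimum of \(2^m\) independent uniform
variables on \([0,1]\). Jensen's inequality gives \(\E f\ge1-2^{-m/N}\). The law
of \((\psi,\phi)\) is unitarily invariant. Hence \(\phi\) is Haar-random, and
\[
 \E\bigl[|\psi\rangle\langle\psi|\bigm|\phi\bigr]
 =\alpha|\phi\rangle\langle\phi|+(1-\alpha)\frac IN,
 \qquad
 \alpha=\frac{N\,\E f-1}{N-1}.
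\]
By \eqref{eq:haar}, the score is \(\alpha(H_N-1)\). For \(m=\Theta(N/n)\), this
is at least \((1-o(1))mn\ln^22/N\).
\end{proof}

\section{Conclusion}

For the worst input state, a random Clifford has expected maximum load
\((1+o(1))n\ln2\), as a Haar-random unitary does. This holds even though a fixed
bin can have a far heavier tail than under the Haar measure. The proof combines
an exponential potential for amplitudes with an average over all subspaces.

Two questions remain open. We do not know whether the error \(O(n^{3/4})\) in
Theorem~\ref{thm:main} can be reduced to the \(O(1)\) of \eqref{eq:haar}. We
also do not know whether the factor \(\ell\) in Theorem~\ref{thm:operator} below
is needed for pure states. It is needed for mixed states.

\newpage
\appendix

\section{Two-sided bounds for \(\ell\) measured qubits}\label{app:measured}

We obtain a measurement of \(\ell\) qubits by measuring all \(n\) and hashing the
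outcome linearly. The second stage needs a weighted form of the potential
argument of~\cite{JKZ25}.

\begin{lemma}[Weighted binary hashing]\label{lem:weighted}
Let \(h:\F_2^k\to\F_2^\ell\) be a uniformly random linear map. For any functions
\(f_z:\F_2^\ell\to\mathbb R\), indexed by \(z\in\F_2^k\),
\[
 \E_h\max_v\sum_zf_z(v+h(z))\le\ell\ln2+\sum_z\ln\E_v\,e^{f_z(v)}.
\]
\end{lemma}

\begin{proof}
Let \(G(v):=\sum_zf_z(v+h(z))\). Since
\(\max_vG(v)\le\ell\ln2+\ln\E_ve^{G(v)}\), it suffices to show that
\(\E_h\ln\E_ve^{G(v)}\le\sum_z\ln\E_ve^{f_z(v)}\). For \(k=0\) this is an
equality. For \(k\ge1\), split according to \(z_k\) to write
\(G(v)=G_0(v)+G_1(v+c)\), where \(c=h(e_k)\) is uniform and independent of
\(G_0,G_1\). By Jensen's inequality,
\[
 \E_c\ln\E_ve^{G(v)}\le\ln\E_ve^{G_0(v)}+\ln\E_ve^{G_1(v)}.
\]
Now apply induction to each term.
\end{proof}

\begin{theorem}[Measured subsystem]\label{thm:measured}
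Let \(\rho\) be any \(n\)-qubit state, let \(1\le\ell\le n\), and put
\(\lambda:=2^{n-\ell}\). Let \(p(v)\) be the probability of the outcome \(v\)
when the first \(\ell\) qubits of \(C\rho C^\dagger\) are measured. Then
\[
 \E\max_{v\in\F_2^\ell}\left|2^\ell p(v)-1\right|
 \le K\left(\sqrt{\frac\ell\lambda}+\frac\ell\lambda\right).
\]
\end{theorem}

\begin{proof}
Let \(h:\F_2^{n-\ell}\to\F_2^\ell\) be an independent uniform linear map. Follow
\(C\) by the Clifford \(|v,z\rangle\mapsto|v+h(z),z\rangle\). The product is
again uniform, and its outcome probabilities satisfy
\[
 \lambda\left(2^\ell p(v)-1\right)=G(v):=\sum_zg(v+h(z),z),
 \qquad g:=\Load_C-1.
\]
Fix \(C\), and let \(\sigma=\sigma(\rho,C)\). The average load is \(1\), so
\(\E_yg=0\), and \(e^{1/\sigma}\le2\) by Jensen's inequality. Thus
\(\E_ye^{|g|/\sigma}\le4\). Expanding the exponential gives
\[
 \E_y\,e^{\pm\theta g(y)}\le1+4\theta^2\sigma^2
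 \qquad(0<\theta\le1/\sigma).
\]
Apply Lemma~\ref{lem:weighted} with \(f_z(v)=\pm\theta g(v,z)\), and use
concavity of the logarithm in the sum over \(z\). With
\(\theta=\sigma^{-1}\min\{1,\sqrt{\ell/\lambda}\}\), we get
\[
 \E_h\max_v(\pm G(v))\le\frac\ell\theta+4\lambda\theta\sigma^2
 \le5\sigma\max\{\sqrt{\ell\lambda},\,\ell\}.
\]
Both maxima are nonnegative because \(G\) has mean zero, so their sum bounds
\(\max|G|\). Divide by \(\lambda\) and apply Theorem~\ref{thm:orlicz}.
\end{proof}

\section{Two-sided bounds for \(\ell\) unmeasured qubits}\label{app:operator}

Here the potential is the trace of a matrix exponential. As in the matrix
Chernoff bound of Ahlswede and Winter~\cite{AW02}, we use the Golden--Thompson
inequality \(\tr e^{X+Y}\le\tr(e^Xe^Y)\) for Hermitian \(X,Y\).

\begin{theorem}[Spectrum of the reduced state]\label{thm:operator}
Let \(\rho\) be any \(n\)-qubit state, let \(1\le\ell\le n\), and put
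\(\beta:=2^{2\ell-n}\). Let \(\rho_\ell\) be the reduced state of
\(C\rho C^\dagger\) on the first \(\ell\) qubits. Then
\[
 \E\left\|2^\ell\rho_\ell-I\right\|
 \le8\sqrt{\ell\beta\tr\rho^2}+2\ell\beta\|\rho\|.
\]
\end{theorem}

\begin{proof}
Let \(k=n-\ell\), \(X=\rho-I/N\), and \(\tau=N^{-1}\tr\). For a subspace \(W\)
of Paulis modulo phases, put \(X_W:=\sum_{P\in W}PXP^\dagger\). Suppose that
\(CWC^\dagger\) is the set of all Paulis on the last \(k\) qubits. Then
\begin{equation}\label{eq:twirl}
 \beta\,CX_WC^\dagger=(2^\ell\rho_\ell-I)\otimes I.
\end{equation}
By Witt's theorem, this \(W\) is uniform among the nondegenerate subspaces of
dimension \(2k\).

First take independent uniform Paulis \(P_1,\dots,P_{2k}\). Let \(X_0=X\) and
\(X_j=X_{j-1}+P_jX_{j-1}P_j^\dagger\). For real \(\theta\) with
\(|\theta|\le1/\|\rho\|\), set \(\Psi_j:=\tau(e^{\theta X_j})\). Each \(X_j\) is
traceless, so \(\Psi_j\ge1\). We have \(\E_P[PYP^\dagger]=\tau(Y)I\) for every
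\(Y\). Hence Golden--Thompson gives
\(\E[\Psi_j\mid P_1,\dots,P_{j-1}]\le\Psi_{j-1}^2\). By Jensen's inequality and
the bound \(e^x\le1+x+x^2\) for \(|x|\le1\),
\[
 \E\ln\Psi_{2k}\le4^k\ln\Psi_0\le4^k\theta^2\tau(X^2)
 \le\frac{\theta^2\tr\rho^2}\beta.
\]

Next we condition on the \(P_j\) forming a basis of a nondegenerate subspace.
The symplectic group of \(\F_2^{2m}\) has order \(2^{2m^2+m}\pi_m\), where
\(\pi_m=\prod_{j=1}^m(1-4^{-j})\). So the number of nondegenerate subspaces of
dimension \(2k\) is \(2^{4k\ell}\pi_n/(\pi_k\pi_\ell)\ge2^{4k\ell}\). Each has
at least \(2^{4k^2}\prod_{j\ge1}(1-2^{-j})\ge2^{4k^2}/4\) ordered bases, and
there are \(2^{4kn}\) tuples in total. The event therefore has probability at
least \(1/4\). Conditioned on it, the span \(W\) is uniform and
\(X_{2k}=X_W\). Since \(\ln\Psi_{2k}\ge0\),
\[
 \E_W\ln\tau(e^{\theta X_W})\le\frac{4\theta^2\tr\rho^2}\beta.
\]

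By \eqref{eq:twirl}, every eigenvalue of \(X_W\) has multiplicity at least
\(2^k\). Take
\(\theta=\min\{1/\|\rho\|,\sqrt{\ell\beta/(4\tr\rho^2)}\}\), and use the last
display with \(\theta\) and with \(-\theta\). This gives
\[
 \E\,\lambda_{\max}(\pm X_W)\le\frac\ell\theta+\frac{4\theta\tr\rho^2}\beta
 \le\ell\|\rho\|+4\sqrt{\frac{\ell\tr\rho^2}\beta}.
\]
Both largest eigenvalues are nonnegative. Add the two bounds and multiply by
\(\beta\).
\end{proof}

\begin{remark}[The factor \(\ell\) is needed for mixed states]
Let \(n=3b\) and \(\ell=2b\). By \cite[Proposition~2.2]{ADMPT99}, there is a set
\(S\subseteq\F_2^n\) of size \(\Omega(b2^b)\) whose image under every linear map
to \(\F_2^b\) misses a point. Let \(\rho\) be the uniform mixture of the states
\(|x\rangle\) with \(x\in S\). The Paulis that \(C\) carries to the first
\(\ell\) qubits include at least \(2\ell-n=b\) independent diagonal ones.
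Measuring \(b\) of them evaluates a linear map on \(S\), so some outcome has
probability zero. Thus \(\rho_\ell\) is singular for every \(C\), although
\(\beta\|\rho\|=\beta\tr\rho^2=O(1/\ell)\).
\end{remark}

\section{Other fields and higher degrees}\label{app:fields}

Over \(\F_q\), one step merges \(q\) cosets, and these are only pairwise
independent. The product identity \eqref{eq:product} is then unavailable. We
replace it by the following theorem of Kopparty, Lev, Saraf and
Sudan~\cite[Theorem~1]{KLSS11}. If \(m\ge n\ge1\) and a subset of \(\F_q^m\)
contains a translate of every \(n\)-dimensional subspace, then its density is at
least
\begin{equation}\label{eq:kakeya}
 \left(1+(q-1)q^{-n}\right)^{-m}.
\end{equation}
Kakeya estimates were applied to hashing in~\cite{DD24,Lund26}. Kumar and Mon
obtained the optimal order of the unweighted maximum load over every fixed field;
see the account in~\cite{Lund26}. We need arbitrary real weights. The random
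linear images in the next proof are the rotation trick used in~\cite{KLSS11}.

\begin{lemma}[Weighted hashing over \(\F_q\)]\label{lem:kakeya}
Let \(V\) be a vector space of dimension \(D\ge1\) over \(\F_q\), let
\(n\ge1\), and let \(h:\F_q^n\to V\) be a uniformly random linear map. For any
functions \(f_x:V\to\mathbb R\), indexed by \(x\in\F_q^n\),
\[
 \E_h\max_{v\in V}\sum_xf_x(v+h(x))\le(q-1)D+\sum_x\ln\E_v\,e^{f_x(v)}.
\]
\end{lemma}

\begin{proof}
Call the left side \(\alpha\) and the last sum \(\Gamma\). For each \(h\), choose
a maximizer \(v(h)\). Fix \(\eta>0\), let \(t\) be large, and put
\(\mathcal I=\F_q^n\times\{1,\dots,t\}\). The space \(V^{\mathcal I}\) has
dimension \(m=Dq^nt\). Define
\[
 S:=\Bigl\{u\in V^{\mathcal I}:
 \sum_{(a,s)\in\mathcal I}f_{x+a}(u_{a,s})\ge t(\alpha-\eta)
 \text{ for some }x\in\F_q^n\Bigr\}.
\]
By the exponential Markov inequality, \(S\) has density at most
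\(q^ne^{t(\Gamma-\alpha+\eta)}\).

A uniform linear map \(H:\F_q^n\to V^{\mathcal I}\) is a family of independent
uniform maps \(h_{a,s}\). Define \(w_{a,s}:=v(h_{a,s})+h_{a,s}(a)\). Then
\[
 (w+H(x))_{a,s}=v(h_{a,s})+h_{a,s}(x+a).
\]
Fix \(x\) and take \(u=w+H(x)\). The sums \(\sum_af_{x+a}(u_{a,s})\), for
\(s=1,\dots,t\), are independent and identically distributed with mean
\(\alpha\). Apply the law of large numbers to each of the \(q^n\) values of
\(x\). For large \(t\), with probability at least \(1/2\), the map \(H\) is
injective and \(w+H(\F_q^n)\subseteq S\). So at least half of the
\(n\)-dimensional subspaces have a translate in \(S\).

There are at most \(q^{nm}\) subspaces of dimension \(n\). Take
\(r=\lceil nm\log q\rceil+1\) independent uniform linear automorphisms of
\(V^{\mathcal I}\). With positive probability, the union of the images of \(S\)
contains a translate of every such subspace. By \eqref{eq:kakeya},
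\[
 r\,q^ne^{t(\Gamma-\alpha+\eta)}\ge e^{-(q-1)q^{-n}m}=e^{-(q-1)Dt}.
\]
Since \(r\) grows linearly in \(t\), letting \(t\to\infty\) gives
\(\alpha\le\Gamma+(q-1)D+\eta\). Finally let \(\eta\to0\).
\end{proof}

\begin{theorem}[Square-root cancellation, uniformly in lower-order terms]
\label{thm:fields}
Let \(q\) be a prime power, let \(n,d\ge1\), and let \(\chi\) be a nontrivial
additive character of \(\F_q\). Let \(V\) be the space of polynomial functions
on \(\F_q^n\) of degree less than \(d\), and put \(D=\dim V\). If \(P\) is a
uniformly random polynomial function of degree at most \(d\), then for every
\(\psi:\F_q^n\to\mathbb C\),
\[
 \E_P\max_{G\in V}\Bigl|\sum_x\psi_x\,\chi\bigl(P(x)+G(x)\bigr)\Bigr|
 \le\sqrt{8(q-1)D}\,\|\psi\|_2.
\]
\end{theorem}

\begin{proof}
We use the polynomials in \(V\) as bins. Let \(h(x)=\sum_jx_jc_j\), where
\(c_1,\dots,c_n\) are independent and uniform in \(V\). Evaluating the
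polynomial \(h(x)\) at the point \(x\) gives \(\sum_jx_jc_j(x)\). This function
is uniform among the polynomials of degree at most \(d\) that vanish at \(0\).
The constant term of \(P\) does not affect the maximum, so we may take \(P\) to
be this function.

Put \(f_x(c)=\theta\re(\psi_x\chi(c(x)))\). For uniform \(c\in V\), this has
mean zero and absolute value at most \(\theta|\psi_x|\). Hoeffding's lemma gives
\(\ln\E_ce^{f_x(c)}\le\theta^2|\psi_x|^2/2\). Apply Lemma~\ref{lem:kakeya} and
optimize over \(\theta>0\):
\[
 \E_P\max_{G\in V}\re\sum_x\psi_x\,\chi\bigl(P(x)+G(x)\bigr)
 \le\sqrt{2(q-1)D}\,\|\psi\|_2.
\]
Let \(p\) be the characteristic. Changing the constant term of \(G\) multiplies
the sum by any desired \(p\)-th root of unity. For odd \(p\), the largest real
part is therefore at least \(\cos(\pi/p)\ge1/2\) times the largest modulus. For
\(p=2\), the display also bounds the absolute value of the real part, and we add
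the bounds for \(\psi\) and \(i\psi\). In both cases we lose at most a factor
\(2\).
\end{proof}

Finally, let \(q\) be an odd prime and \(d=2\). Multiplication by
\(\chi(P(x))\) and the Fourier transform on \(\F_q^n\) are qudit Cliffords. Thus
the reduction in \eqref{eq:amplitude} applies, with \(D=n+1\) and with loads
normalized by \(q^n\). Every pure state of \(n\) qudits therefore satisfies
\[
 \E\sqrt{\M(\rho,C)}\le\sqrt{8(q-1)(n+1)}.
\]

\begin{thebibliography}{99}

\bibitem{AS23}
E.~Abbe and C.~Sandon.
A proof that Reed--Muller codes achieve Shannon capacity on symmetric channels.
In \emph{FOCS}, 2023.

\bibitem{AW02}
R.~Ahlswede and A.~Winter.
Strong converse for identification via quantum channels.
\emph{IEEE Trans. Inform. Theory} 48, 2002.

\bibitem{ADMPT99}
N.~Alon, M.~Dietzfelbinger, P.~B. Miltersen, E.~Petrank and G.~Tardos.
Linear hash functions. \emph{J. ACM} 46, 1999.

\bibitem{BOY20}
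P.~Beame, S.~Oveis Gharan and X.~Yang.
On the bias of Reed--Muller codes over odd prime fields.
\emph{SIAM J. Discrete Math.} 34, 2020.

\bibitem{BHL12}
I.~Ben-Eliezer, R.~Hod and S.~Lovett.
Random low-degree polynomials are hard to approximate.
\emph{Comput. Complexity} 21, 2012.

\bibitem{Bsh26}
N.~H. Bshouty.
A note on second-order expected maximum-load bounds for binary linear hashing.
arXiv:2605.18335, 2026.

\bibitem{Del74}
P.~Deligne.
La conjecture de Weil. I. \emph{Publ. Math. IH\'ES} 43, 1974.

\bibitem{DD24}
M.~Dhar and Z.~Dvir.
Linear hashing with \(\ell_\infty\) guarantees and two-sided Kakeya bounds.
\emph{TheoretiCS} 3, 2024.

\bibitem{GNW21}
D.~Gross, S.~Nezami and M.~Walter.
Schur--Weyl duality for the Clifford group with applications: property testing,
a robust Hudson theorem, and de Finetti representations.
\emph{Comm. Math. Phys.} 385, 2021.

\bibitem{JKZ25}
M.~Jaber, V.~M. Kumar and D.~Zuckerman.
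Linear hashing is optimal. In \emph{STOC}, 2025. arXiv:2505.14061.

\bibitem{KLSS11}
S.~Kopparty, V.~F. Lev, S.~Saraf and M.~Sudan.
Kakeya-type sets in finite vector spaces.
\emph{J. Algebraic Combin.} 34, 2011. arXiv:1003.3736.

\bibitem{K25}
W.~Kretschmer et al.
Demonstrating an unconditional separation between quantum and classical
information resources. arXiv:2509.07255, 2025.

\bibitem{Lund26}
B.~Lund.
Two-sided linear hashing and quadratic density bounds for smooth lattice
coverings. arXiv:2609.20351, 2026.

\bibitem{MV84}
K.~Mehlhorn and U.~Vishkin.
Randomized and deterministic simulations of PRAMs by parallel machines with
restricted granularity of parallel memories. \emph{Acta Inform.} 21, 1984.

\bibitem{RP24}
G.~Reeves and H.~D. Pfister.
Reed--Muller codes on BMS channels achieve vanishing bit-error probability for
all rates below capacity. \emph{IEEE Trans. Inform. Theory} 70, 2024.

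\end{thebibliography}

\end{document}
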